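# The exact bias of an optimization-based matching estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the leading term of the conditional bias of the BLOP matching estimator of the average treatment effect. Assume unconfoundedness, overlap and twice continuously differentiable regression functions. Let $k\ge3$ covariates have a density bounded above and below on an arbitrary convex body, with group densities continuous at its boundary. Then $N^{2/k}$ times the bias converges in $L^1$ to a constant. Besides a Laplacian term, this constant has a boundary term, which occurs on cylinders and circular cones but not on polytopes or strictly convex bodies. A half-sample jackknife lowers the bias to $o_p(N^{-2/k})$. Under standard moment conditions, BLOP is $\sqrt N$-consistent and asymptotically normal for $k=3,4$, with a shift at $k=4$ that the jackknife removes. Finally, a one-level version of BLOP has bias $O_p(N^{-2/k})$ uniformly over all covariate distributions on a given bounded set when $k\ge2$. For $k\ge3$ we find its exact limit for every such distribution.

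**Keywords:** matching, conditional bias, Delaunay triangulation, convex body.

**JEL Classification:** C01, C14, C61.

## 1 Introduction

The bias of a matching estimator decides whether it supports $\sqrt N$ inference. For nearest-neighbor matching on $k$ continuous covariates, Abadie & Imbens (2006) bound it by $O_p(N^{-1/k})$. Viel, Truquet & Yamane (2025) obtain $O_p(N^{-2/k})$ for $k\ge2$, given Lipschitz densities and a regular support. Both papers find a leading constant only when one group's support lies in the interior of the other's, which excludes the average treatment effect (ATE). Local polynomial matching reaches higher orders, using signed weights, more smoothness and conditions on the covariate law (Holzmann & Meister 2024, Viel 2026). Jin (2026) treats matching without replacement on a cube.

We study the *BLOP matching estimator* of Díaz, Rau & Rivera (2015). It selects the convex weights that best reproduce a unit's covariates, and breaks ties by proximity. With squared distances, this is Delaunay interpolation inside the convex hull of the opposite group (Rajan 1994, Abadie & L'Hour 2021). Opocher (2026) shows that it is there minimax among exactly balancing convex weights. The main theorem of Cominetti, Díaz & Rivera (2014), henceforth CDR, states that its conditional bias $B^b$ is $O_p(N^{-2/k})$ on a convex support. Their argument relies on an exponential bound that fails at the boundary (Remark 3.1), so we use none of their results.

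We have three main results. All assume random sampling, unconfoundedness, overlap and $C^2$ regression functions.

First, let the covariate density be bounded above and below on any convex body. Theorem 4.1 proves $\mathbb E|B^b|=O(N^{-2/k})$ for $k\ge2$. If $k\ge3$ and the group densities are continuous at the boundary, it gives
$$N^{2/k}B^b\longrightarrow (I_1-I_0)+(J_1-J_0)\quad\text{in }L^1 .$$
Here $I_w$ is an explicit integral of the Laplacian of a regression function. The term $J_w$ is an expectation in an explicit Poisson model, integrated over the part of the boundary that is straight in one direction and curved in all others. The order in CDR is therefore exact for BLOP. A jackknife cancels both terms and improves on it.

Second, adding moment conditions, Theorem 4.3 gives the limit of the estimator for each $k\ge3$. CDR state $\sqrt N$-consistency for $k\le2$. It also holds for $k=3,4$, and it fails for $k\ge5$ whenever the constant above is nonzero.

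Third, adding the two BLOP objectives, instead of ranking them, removes every condition on the covariate law except bounded support. Theorem 4.2 gives a finite-sample bias bound of order $N^{-2/k}$ for $k\ge2$, and the limit $I_1-I_0$ for $k\ge3$. The estimator still uses convex weights on at most $k+1$ matches. For this version we study only the bias.

The difficulty is that, near the boundary, BLOP uses matches at distances of order one. Section 3 measures how often this happens and describes those matches. It borrows Macbeath regions and rolling balls from the theory of random polytopes (Bárány & Larman 1988, Schütt 1994). Its boundary scaling adapts the parabolic one of Calka, Schreiber & Yukich (2013).

## 2 Preliminaries

### 2.1 Notation and standing assumptions

A unit has treatment $W\in\{0,1\}$, outcome $Y=Y(W)$ and covariates $X\in\mathbb X$. The set $\mathbb X\subset\mathbb R^k$ is compact and convex, with nonempty interior and diameter $\delta$. The ATE is $\tau=\mathbb E(Y(1)-Y(0))$. Let $\mu_w(x)$ and $\sigma_w^2(x)$ be the mean and variance of $Y(w)$ given $X=x$. Put $P_w=\mathbb P(X\in\cdot\,,W=w)$, and let $f_w$ be the density of its absolutely continuous part.

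**Assumption 1.** *$X$ has a density that is bounded, and bounded away from zero, on $\mathbb X$.*

**Assumption 2.** *$W$ is independent of $(Y(0),Y(1))$ given $X$.*

**Assumption 3.** *$c_0\le\mathbb P(W=1\mid X)\le1-c_0$ for some $c_0>0$.*

**Assumption 4.** *Each $\mu_w$ is $C^2$ on $\mathbb X$, with $\|\nabla\mu_w\|\le L_1$ and $\|\nabla^2\mu_w\|_{\rm op}\le L_2$. Each $\sigma_w^2$ is bounded.*

**Assumption 5.** *The observations $(W_i,X_i,Y_i)$, $i\le N$, are i.i.d.*

We write $|\cdot|$ for volume, $\mathcal H$ for surface measure, $B(x,r)$ for an open ball, $\omega_k=|B(0,1)|$ and $\varepsilon=N^{-1/k}$. Positive constants $c,C$ do not depend on $N$ and may change between occurrences.

By Alexandrov's theorem, $\mathcal H$-almost every $\xi\in\partial\mathbb X$ is *normal*: near $\xi$, the boundary is the graph of $\frac12\mathrm{II}_\xi(y)+o(\|y\|^2)$ over the tangent hyperplane, for a quadratic form $\mathrm{II}_\xi$. If $\xi$ is not an extreme point, this form has rank at most $k-2$. The *ruled part* of the boundary is
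$$\mathcal R=\{\xi\text{ normal and not extreme}:\ \operatorname{rank}\mathrm{II}_\xi=k-2\}.$$
For $k\ge3$ it is null for polytopes and for strictly convex bodies. For a circular cylinder or cone it is the lateral surface.

**Assumption 6.** *Either $\mathcal H(\mathcal R)=0$, or $f_0$ and $f_1$, as functions on $\mathbb X$, are continuous at each point of $\partial\mathbb X$.*

### 2.2 The estimator and the intuition for the results

Fix $w$. Call the units with $W_j=w$ *donors* and the others *targets*, and abbreviate $\mu=\mu_w$, $p=f_w$, $q=f_{1-w}$. For $x\in\mathbb X$ and convex weights $\lambda$ on the donors, put
$$F(\lambda)=\Big\|x-\sum_j\lambda_jX_j\Big\|,\qquad S(\lambda)=\sum_j\lambda_j\|X_j-x\|^2 .$$
The BLOP weights $\lambda(x)$ minimize $S$ among the minimizers of $F$. The *one-level* weights, for a fixed $\Lambda>0$, attain
$$D(x)=\min_\lambda\,\{2\Lambda F(\lambda)+S(\lambda)\}.\tag{1}$$
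Ties are broken by a measurable rule that depends only on $x$ and the donors' covariates. Once the barycenter is fixed, both problems are linear programs, so $k+1$ nonzero weights suffice.

By Taylor's theorem, the unit-level bias $\beta(x)=\sum_j\lambda_j(x)\mu(X_j)-\mu(x)$ satisfies
$$|\beta(x)|\le L_1F(\lambda(x))+\tfrac12L_2S(\lambda(x)).\tag{2}$$
CDR mention minimizing such a bound, but discard the idea because $L_1$ and $L_2$ are unknown. We shall see that any $\Lambda$ works. Abadie & L'Hour (2021) use a similar objective with $F^2$ in place of $F$.

Each missing outcome is imputed by $\sum_j\lambda_j(X_i)Y_j$, and $\widehat\tau^b$ is the average of the resulting $N$ contrasts. Let $K(j)$ be the total weight that unit $j$ receives. Then $\widehat\tau^b-\tau=A^b+E^b+B^b$, where
$$A^b=\frac1N\sum_i(\mu_1-\mu_0)(X_i)-\tau,\qquad E^b=\frac1N\sum_i(2W_i-1)(1+K(i))(Y_i-\mu_{W_i}(X_i)),$$
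$$B^b=B_1-B_0,\qquad B_w=\frac1N\sum_{i:W_i\ne w}\beta(X_i).$$
The conditional bias under the one-level weights is denoted $B^\Lambda$. When there are no donors, an exponentially unlikely event, all quantities defined from them are set to zero.

Two scales matter. Heuristically, an interior target has matches at distance about $\varepsilon$, and hence bias about $\varepsilon^2$. On a cylinder, however, a lateral cap of depth $t$ has volume about $t^{k/2}$. At depth $\varepsilon^2$ it holds only a few donors, spread over its whole length. A fraction $\varepsilon^2$ of the targets then has bias of order one, and contributes as much as the whole interior.

## 3 Results in geometric probability

Assumptions 3–5 hold throughout this section. Assumption 1 also holds, except in Lemma 3.3 and §3.4.

### 3.1 The distance from a unit to its matches

Let $k\ge2$, and choose the origin so that $\overline B(0,r_0)\subset\mathbb X$. Write $x=(1-t)\xi$ with $\xi\in\partial\mathbb X$. The depth $t=t(x)$ is concave in $x$, and
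$$dx=(1-t)^{k-1}a(\xi)\,dt\,d\mathcal H(\xi),\tag{3}$$
where $a(\xi)\in[r_0,\delta]$ is the distance from the origin to the tangent hyperplane.

Let $\rho(\xi)$ be the largest radius of a closed ball that contains $\xi$ and lies in $\mathbb X$. Schütt & Werner (1990) prove that $\mathcal H\{\rho\ge sr_0\}\ge(1-s)^{k-1}\mathcal H(\partial\mathbb X)$ for $0\le s\le1$. Hence
$$\int\rho^{-\alpha}\,d\mathcal H<\infty\qquad(0\le\alpha<1).\tag{4}$$

Define the centered Macbeath region $M(m)=\{u:m\pm u\in\mathbb X\}$, and let $\phi(m,r)=|M(m)\cap B(0,r)|$. Since $\phi$ is continuous in $r$,
$$|\{u\in M(m):\phi(m,\|u\|)\le v\}|=\min\{v,|M(m)|\}.\tag{5}$$

**Lemma 3.1.** *Let $m=(1-t)\xi$ with $0<t<1$. Then $|M(m)|\ge c\rho^{(k-1)/2}t^{(k+1)/2}$. If $M(m)$ contains a vector of length $r$, then*
$$\phi(m,r)\ge c\min\{r^k,\ r^{k-1}t,\ r\rho^{(k-2)/2}t^{k/2}\},\qquad \phi(m,r)\ge c\min\{r^k,\ rt^{k-1}\}.$$

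*Proof.* Form the Minkowski combination of the rolling ball at $\xi$ and $\overline B(0,r_0)$, with coefficients $1-t$ and $t$. This is a ball in $\mathbb X$ of radius at least $c\max(\rho,t)$, and $m$ lies in it at distance $tr_0$ from its boundary. So $M(m)$ contains a centered ellipsoid with one semiaxis $ct$ and $k-1$ semiaxes $cb$, where $b=\max(t,\sqrt{\rho t})$. This proves the first claim.

Shrink the semiaxes to $c\min(r,t)$ and $c\min(r,b)$, so that the ellipsoid lies in $B(0,r)$. Let $u\in M(m)$ have length $r$. The double cone with apexes $\pm u$ over the ellipsoid's section by $u^\perp$ has volume at least $cr\min(r,t)\min(r,b)^{k-2}$. Both bounds follow. □

For $x\in\mathbb X$ and a donor at $z$, write $m=(x+z)/2$ and $u=(z-x)/2$, so that $u\in M(m)$. Call $x$ and $z$ *adjacent* if some open half of $B(m,\|u\|)$ contains no donor. This is the familiar necessary condition for a Delaunay edge (see Bern, Eppstein & Yao 1991).

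**Lemma 3.2.** *(a) A donor at $z\ne x$ with positive BLOP weight for $x$ is adjacent to $x$.*

*(b) Let $Q=-Q\subset M(m)$. The probability that $m$ is not interior to the convex hull of the donors in $m+Q$ is at most $Ce^{-cN|Q|}$. In particular, a donor placed at $z$ is adjacent to $x$ with probability at most $Ce^{-cN\phi(m,\|u\|)}$. These bounds also hold conditionally on a bounded number of units.*

*Proof.* (a) Suppose $x$ lies in the hull of the donors. Linear programming duality gives $g$ such that $\|X_j-x\|^2-2\langle g,X_j-x\rangle\ge S(\lambda(x))$ for all donors, with equality when $\lambda_j>0$. Thus some donor-free open ball centered at $x+g$ has $x$ and $z$ in its closure. If $x$ is outside the hull, the supporting hyperplane at its projection bounds an open half-space with the same property. Any such ball or half-space contains an open half of $B(m,\|u\|)$.

(b) Keep a donor at $z\in m+Q$ with probability $(\inf p)/p(z)$. The kept points are uniform on $m+Q$, and their number $n$ is binomial with mean $cN|Q|$. By Wendel (1962), $n\geq1$ such points lie in a half-space bounded by a hyperplane through $m$ with probability $2^{1-n}\sum_{i<k}\binom{n-1}{i}\le C(3/4)^n$. Average over $n$. For adjacency, take $Q=M(m)\cap B(0,\|u\|)$. □

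Let $d(x)$ be the distance from $x$ to the hull of the donors, and let $R(x)$ be the largest distance from $x$ to an adjacent donor. For BLOP, (2) gives
$$|\beta(x)|\le L_1d(x)+\tfrac12L_2R(x)^2.\tag{6}$$

**Theorem 3.1.** *For $k\ge2$, $\int_{\mathbb X}\mathbb E\,d(x)\,dx=o(\varepsilon^2)$ and $\int_{\mathbb X}\mathbb E R(x)^2dx=O(\varepsilon^2)$. For $k\ge3$,*
$$\lim_{T\to\infty}\limsup_{N\to\infty}\ \varepsilon^{-2}\int_{t(x)>T\varepsilon^2}\mathbb E\big[R(x)^2;\,R(x)>T\varepsilon\big]\,dx=0.\tag{7}$$

*Proof.* Lemma 3.2(b) gives $\mathbb P(d(x)>0)\le Ce^{-cN|M(x)|}$. By Lemma 3.1, (3) and (4), this integrates to $O(N^{-2/(k+1)})$. Also $\mathbb P(d(x)>r)\le e^{-cNr^k}$, because $|B(x,r)\cap\mathbb X|\ge cr^k$ for $r\le\delta$. Therefore
$$\int\mathbb E\,d(x)\,dx\le C(\log N/N)^{1/k}N^{-2/(k+1)}+O(N^{-2})=o(\varepsilon^2).$$

Put $G(r,t_0)=\int_{t(x)\ge t_0}\mathbb P(R(x)>2r)\,dx$. Bound the probability by the expected number of adjacent donors beyond distance $2r$, and change variables from $(x,z)$ to $(m,u)$. Concavity gives $t(m)\ge t(x)/2$, so
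$$G(r,t_0)\le CN\int_{t(m)\ge t_0/2}\ \int_{u\in M(m),\,\|u\|>r}e^{-cN\phi(m,\|u\|)}\,du\,dm .$$
By (5), the inner integral is at most $CN^{-1}e^{-cN\phi(m,r)}$. It vanishes unless $M(m)$ contains a vector of length $r$. Lemma 3.1 now yields
$$G(r,t_0)\le C\int_{\partial\mathbb X}\int_{t_0/2}^1\Big(e^{-cNr^k}+e^{-cNr^{k-1}t}+e^{-cNr\rho^{(k-2)/2}t^{k/2}}\Big)dt\,d\mathcal H.\tag{8}$$
Applying (4) with $\alpha=(k-2)/k$,
$$G(r,0)\le C\big(e^{-cNr^k}+(Nr^{k-1})^{-1}+(Nr)^{-2/k}\big).\tag{9}$$
Integrating $rG(r,0)$ over $[\varepsilon,\delta]$ proves the bound on $R^2$.

Let $k\ge3$ and fix $\eta>0$. Since $N^{-1}\int_\varepsilon^\delta r^{2-k}dr=o(\varepsilon^2)$, (9) gives
$$\limsup_N\ \varepsilon^{-2}\int\mathbb E[R^2;\,T\varepsilon<R\le2\eta]\,dx\le Ce^{-cT^k}+C\eta^{2-2/k}.$$
The part with $R>2\eta$ is at most $\delta^2G(\eta,T\varepsilon^2)$, and (8) gives
$$\limsup_N\varepsilon^{-2}G(\eta,T\varepsilon^2)\le C\int_{\partial\mathbb X}\int_{T/2}^\infty e^{-c\eta\rho^{(k-2)/2}h^{k/2}}dh\,d\mathcal H .$$
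This tends to zero as $T\to\infty$, by (4) and dominated convergence. Finally let $\eta\to0$. □

**Remark 3.1.** Theorem 3.1 of CDR asserts that a target lies outside the hull of $n$ donors with exponentially small probability. If both groups have the same density, exchangeability shows that this probability is at least $1/(n+1)$.

Their conclusion that affine regressions have bias $o_p(N^{-\alpha})$ for all $\alpha$ also fails. Take $X$ uniform on $[0,1]$, propensity $1/2$, $\mu_1(x)=x$ and $\mu_0=0$. With probability $1/8$, the smallest observation is a control while the second smallest and the largest are treated. Then $B^b=(X_{(2)}-X_{(1)})/N$, which has order $N^{-2}$.

### 3.2 The weight that one unit receives

Let $k\ge3$, $v=C_1(\log N)/N$ and $r_1=C_2v^{1/k}$, with $C_1,C_2$ large. Split $K=K'+K''$, where $K'(j)$ comes from targets within distance $2r_1$ of $X_j$. Let $K_T(j)$ be the weight coming from targets within distance $T\varepsilon$.

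**Proposition 3.1.** *For $k\ge3$ and $T\ge0$,*
$$\limsup_N\mathbb E\,|K'(1)-K_T(1)|^3\le Ce^{-cT^k},\qquad \sum_jK''(j)^2=o_p(N+N^{2-4/k}).$$

*Proof.* We bound weights by counts of adjacent targets.

Suppose a donor $z$ is farther than $2r_1$ from the boundary and $\|x-z\|\le2r_1$. Then $\phi(m,\|u\|)=\omega_k\|u\|^k$. Consider ordered $l$-tuples of distinct adjacent targets at distances in $(T\varepsilon,2r_1]$, for $l\le3$. By Lemma 3.2(b) and Hölder's inequality, their expected number is at most
$$\Big(CN\int_{\|u\|>T\varepsilon/2}e^{-cN\|u\|^k}du\Big)^l\le Ce^{-cT^k}.$$
Donors nearer the boundary contribute $O(r_1\log^3N)=o(1)$ to the third moment. This proves the first claim.

By a union bound, with probability tending to one, every adjacent target–donor pair has $\phi(m,\|u\|)\le v$. For each of the $O(\log N)$ values $r=2^ir_1\le\delta$, $i\ge0$, consider the deterministic set
$$\mathcal P_r=\{(x,z)\in\mathbb X^2:\ r\le\|u\|<2r,\ \phi(m,\|u\|)\le v\}.$$
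Let $A(z)$ be the volume of its section at $z$. By Lemma 3.1 and (4), its midpoints lie in a set of volume at most $CL$, where
$$L=v/r^{k-1}+(v/r)^{2/k}.$$
They also have depth at most $C(v/r)^{1/(k-1)}\le Cr$. A convex surface has area $O(r^{k-1})$ inside a ball of radius $Cr$. So (3) and (5) give
$$A(z)\le CL',\qquad L'=\min\{L,\ r^{k-1}(v/r)^{1/(k-1)}\},\qquad \int A(z)\,dz\le CvL .$$

For $0<\eta<1$, divide the pairs in $\mathcal P_r$ into two classes.

Suppose first that $u\in(1-\eta)M(m)$. Then $\eta u\in M(z)$. Since $\frac12M(z)\subset M(m)$, we have $\phi(z,\|\eta u\|)\le2^k\phi(m,\|u\|)\le2^kv$. By (5), these pairs contribute at most $C\eta^{-k}v$ to each $A(z)$.

In the other class, $u\in Q\setminus(1-\eta)Q$, where $Q$ is the star-shaped set in (5). This difference has volume at most $k\eta v$. The class therefore has total measure at most $C\eta vL$.

It follows that $\int(A(z)-\alpha)_+dz\le C(v/\alpha)^{1/k}vL$ for every $\alpha>0$. Integrating over $0<\alpha<CL'$ gives
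$$\int A(z)^2dz\le CvU_r,\qquad U_r=v^{1/k}L\,(L')^{1-1/k}.$$
Put $\kappa=1/(4k^3)$. For $r\le v^\kappa$, the second entry of $L'$ gives
$$U_r\le v^{1+2/k}/r+v^{4/k}r^{k-2-2/k}\le C(v^{1+1/k}+v^{4/k+\kappa/3}).$$
For $r>v^\kappa$, the first entry gives $U_r\le Cv^{4/k+(k-2)/k^2-2k\kappa}$. In both cases $U_r\le CN^{-c}(N^{-1}+N^{-4/k})$.

For each donor, count the targets that form a pair in $\mathcal P_r$ with it. The expected sum of the squared counts is at most $CN^2\int A+CN^3\int A^2\le CN^3vU_r$, since $L'\ge cv$. Summing over $r$ by Cauchy–Schwarz costs only powers of $\log N$. □

### 3.3 Local limits in the interior and at the boundary

We use Poisson approximation in the following form. Suppose the intensity of a rescaled sample converges in total variation on bounded sets. Then, on any bounded window, the sample can be coupled to agree with the limiting Poisson process with probability tending to one. Two windows whose overlap has probability $o(1/N)$ give independent limits. Set
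$$\gamma_k=\frac{\Gamma(k+2+2/k)}{2\,(k+2)!\;\omega_k^{2/k}}.$$
This constant also appears in volume approximation by random inscribed polytopes (Schütt & Werner 2003).

**Lemma 3.3.** *Use either the BLOP or the one-level weights. For Lebesgue-almost every $x$ with $p(x)>0$, $\varepsilon^{-2}\beta(x)$ converges in law to a variable $\beta^\circ(x)$ with*
$$\mathbb E\beta^\circ(x)=\gamma_k\,p(x)^{-2/k}\operatorname{tr}\nabla^2\mu(x),\qquad \mathbb E|\beta^\circ(x)|\le Cp(x)^{-2/k}.$$
*At two distinct such points, convergence is joint and the limits are independent.*

*Proof.* By differentiation of measures, the donors, centered at almost any $x$ and scaled by $(Np(x))^{1/k}$, converge to a unit Poisson process. Almost surely the origin is interior to one Delaunay simplex of that process. Call its vertices $\zeta_j$ and the barycentric coordinates $\lambda_j$.

Suppose the coupling window contains its circumball, and let $x+g$ be the circumcenter in the original scale. Then $\|z-x\|^2-2\langle g,z-x\rangle$ is minimized over donors exactly at the vertices. Hence $\lambda$ is the unique BLOP solution. It is also the unique solution of (1) once $\|g\|<\Lambda$. Taylor's theorem gives the limit
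$$\beta^\circ(x)=\tfrac12p(x)^{-2/k}\sum_j\lambda_j\zeta_j^\top\nabla^2\mu(x)\zeta_j .$$
By isotropy, it remains to show that $\mathbb E\sum\lambda_j\|\zeta_j\|^2=2k\gamma_k$.

Write $\zeta_j=r(u_j-\sum_i\lambda_iu_i)$ with unit vectors $u_j$. By the Mecke and spherical Blaschke–Petkantschin formulas (Schneider & Weil 2008), $(r,u,\lambda)$ has density proportional to
$$r^{k^2+k-1}e^{-\omega_kr^k}\,|\mathrm{co}\{u_0,\dots,u_k\}|^2 .$$
So the three components are independent, $\lambda$ is uniform on the simplex, and $\omega_kr^k$ is Gamma$(k+1)$.

The last factor is a constant multiple of the squared determinant formed from the orthonormal functions $1,\sqrt k\,u^{(1)},\dots,\sqrt k\,u^{(k)}$ on the sphere. Relative to the uniform law, the $u_j$ therefore have pair intensity $(k+1)^2-(1+k\langle u,u'\rangle)^2$. This gives $\mathbb E\sum_{i\ne j}\langle u_i,u_j\rangle=-2$. Consequently
$$\mathbb E\sum_j\lambda_j\|\zeta_j\|^2=\mathbb E\,r^2\sum_{i\ne j}\lambda_i\lambda_j(1-\langle u_i,u_j\rangle)=\frac{\Gamma(k+1+2/k)}{k!\,\omega_k^{2/k}}\cdot\frac{k^2+k+2}{(k+1)(k+2)}=2k\gamma_k.\quad\square$$

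For the rest of §3.3, let $k\ge3$. At a normal, non-extreme point $\xi$, let $n$ be the inner unit normal. Let $e$ be the unit direction of a boundary segment having $\xi$ in its relative interior. Define
$$\mathbb X_\varepsilon=\{(s,y,h):\ \xi+se+\varepsilon y+\varepsilon^2hn\in\mathbb X\},\qquad y\in\{e,n\}^\perp.\tag{10}$$
This change of variables has Jacobian $1/N$.

**Lemma 3.4.** *For almost every $\xi\in\mathcal R$ there are $s_-<0<s_+$ and an affine matrix function $A(s)$, positive definite on $(s_-,s_+)$, such that $\mathbb X_\varepsilon$ converges to*
$$\mathcal C_\xi=\{(s,y,h):\ s_-<s<s_+,\ h>\tfrac12y^\top A(s)^{-1}y\}.$$
*That is, $\mathbb X_\varepsilon$ eventually contains each compact subset of $\mathcal C_\xi$, and eventually misses each compact set disjoint from $\overline{\mathcal C}_\xi$.*

*Proof.* If $\xi+u\in\mathbb X$ lies in the tangent hyperplane, then $\mathrm{II}_\xi(u)=0$. So that hyperplane meets $\mathbb X$ in a segment $\{\xi+se:s_-\le s\le s_+\}$.

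Fix one of a countable dense family of orthonormal coordinate systems. It suffices to treat those $\xi$ for which $e$ has nonzero first coordinate and $n$ has positive last coordinate. Write the lower boundary as the graph of a convex function $g(s,y)$, with $y\in\mathbb R^{k-2}$, equal to $+\infty$ off its domain. Put
$$H(s,v)=\max_y\{\langle v,y\rangle-g(s,y)\}.$$
For $s$ in the projection of $\mathbb X$, this is finite and convex in $v$. It is concave in $s$.

Call $v$ *good* if two conditions hold:

- $H(s,\cdot)$ has a second-order expansion at $v$ for every rational $s$.
- For all rational $s,s'$, if the function $2H(\frac{s+s'}2,\cdot)-H(s,\cdot)-H(s',\cdot)$ vanishes at $v$, then so does its Hessian.

By the Alexandrov and Lebesgue density theorems, almost every $v$ is good.

At the points under consideration, $g(s,\cdot)$ has a positive definite Hessian. As its domain is bounded, there is an integer $j$ with
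$$g(s,y')\ge g(s,y)+\langle\nabla_yg(s,y),y'-y\rangle+\|y'-y\|^2/j\quad\text{for all }y'.$$
For fixed $s$ and $j$, the points $y$ with this property are a Lipschitz function of their slopes $\nabla_yg(s,y)$. Those whose slope is not good thus form a null set. By Fubini's theorem, we may assume that the slope $v$ at $\xi$ is good.

Parametrize the open segment through $\xi$ by its first coordinate, as $(s,y(s),g(s,y(s)))$ for $s\in\mathcal I$. On $\mathcal I$, both $H(s,v)$ and $\nabla_vH(s,v)=y(s)$ are affine. Hence
$$H_\varepsilon(s,u)=\varepsilon^{-2}\big[H(s,v+\varepsilon u)-H(s,v)-\varepsilon\langle u,y(s)\rangle\big]$$
is concave in $s$. At rational $s$ it converges to $\frac12u^\top A(s)u$, where $A(s)=\nabla_v^2H(s,v)$. By Rockafellar (1970, Theorem 10.8), it converges on all of $\mathcal I$ to a continuous concave function. Since $v$ is good, $A$ is midpoint-affine on the rationals, so its extension is affine.

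The matrix $A$ is positive semidefinite on $\mathcal I$. It is positive definite at $\xi$, where $g$ has a local quadratic upper bound. Being affine, it is positive definite throughout $\mathcal I$.

Now $H_\varepsilon(s,\cdot)$ is the convex conjugate of
$$y\mapsto\varepsilon^{-2}\big[g(s,y(s)+\varepsilon y)-g(s,y(s))-\varepsilon\langle v,y\rangle\big].$$
By continuity of conjugation, these functions converge to $\frac12y^\top A(s)^{-1}y$. For $s\notin\overline{\mathcal I}$, the corresponding point of the line lies at positive distance from $\mathbb X$. So the indicators of the rescaled bodies converge almost everywhere. For convex sets this implies convergence in the stated sense.

This proves the claim in oblique coordinates. The linear map taking them to the coordinates (10) converges to an invertible block-diagonal map, which preserves the form of the limit. □

For such $\xi$, let $\Pi_\xi$ be a Poisson process on $\mathcal C_\xi$ with intensity $p(\xi+se)$. Put $h_0=\inf\{h:(0,0,h)\in\mathrm{co}\,\Pi_\xi\}$. Given $h>0$, the *limit program* is
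$$\min_\lambda\sum_{\zeta\in\Pi_\xi}\lambda_\zeta s_\zeta^2\quad\text{subject to}\quad\sum_\zeta\lambda_\zeta\zeta=(0,0,\max\{h,h_0\}),\tag{11}$$
over finitely supported convex weights, where $s_\zeta$ is the first coordinate of $\zeta$. Its solution defines
$$\beta_\xi(h)=\sum_\zeta\lambda_\zeta\,\mu(\xi+s_\zeta e)-\mu(\xi).\tag{12}$$
For $\xi\notin\mathcal R$, put $\beta_\xi(h)=0$.

**Proposition 3.2.** *Let Assumption 6 also hold, and put $x_N=(1-\varepsilon^2h/a(\xi))\,\xi$. For almost every $(\xi,h)\in\partial\mathbb X\times(0,\infty)$, the BLOP bias $\beta(x_N)$ converges in law to $\beta_\xi(h)$; when $\xi\in\mathcal R$, the solution of (11) exists and is unique almost surely. For almost every two such pairs, convergence is joint and the limits are independent.*

*Proof.* *Step 1: points outside $\mathcal R$.* Let $\xi$ be extreme. The weights $\lambda(x_N)$ form a probability measure on $\mathbb X$ whose barycenter tends to $\xi$ in probability. The only probability measure on $\mathbb X$ with barycenter $\xi$ is the point mass. By compactness, $\beta(x_N)\to0$ in probability.

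Let $\xi$ be normal and non-extreme. In the coordinates (10), $x_N$ tends to $(0,0,h)$. Write $(s,y,h')$ as the midpoint of $(2s,0,0)$ and $(0,2y,2h')$. This shows that, for small $s_0$, $\mathbb X_\varepsilon$ eventually contains each compact subset of $\{|s|<s_0,\ h'>\mathrm{II}_\xi(y)\}$.

If $\xi\notin\mathcal R$, then $\mathrm{II}_\xi$ vanishes on a line of vectors $y$. So $N\phi(x_N,r)\to\infty$ for every $r>0$. By Lemma 3.2(b), with probability tending to one, $x_N$ is a convex combination of donors within distance $r$. On that event, (2) gives $|\beta(x_N)|\le L_2r^2/2$. Again $\beta(x_N)\to0$ in probability.

*Step 2: the limit program.* Let $\xi$ satisfy Lemma 3.4. Almost surely, each upward half-tube over an open subset of $(s_-,s_+)\times\mathbb R^{k-2}$ contains infinitely many points of $\Pi_\xi$. Thus the lower boundary of $\mathrm{co}\,\Pi_\xi$ is a finite convex function on this strip, and all points above it are interior. Except for countably many $h$, we have $h\ne h_0$ almost surely. Put $\zeta^*=(0,0,\max\{h,h_0\})$.

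Suppose $h>h_0$. The infimum in (11) is a convex function of the prescribed barycenter, so it has a supporting affine function $\ell$ at $\zeta^*$. Then $\psi=s^2-\ell$ is nonnegative on $\Pi_\xi$.

Feasible weights put mass at least $1/2$ on the finitely many points of height at most $2h$, and none of these has $s=0$. Hence $\ell(\zeta^*)>0$. If $\ell$ were nondecreasing in the height, $\psi$ would be negative on a half-tube above $\zeta^*$. This is impossible, so $\psi$ has a positive height coefficient.

Suppose instead that $h<h_0$. Let $\psi$ be the height minus an affine function supporting the lower boundary at $(0,0)$. Again $\psi\ge0$ on $\Pi_\xi$, with a positive height coefficient.

On $\overline{\mathcal C}_\xi$, $s$ is bounded and $\|y\|^2$ is at most a constant times the height. So in both cases $\psi$ grows linearly at infinity there. Its zero set $\Sigma$ in $\Pi_\xi$ is finite, and $\psi(\zeta)/(1+\|\zeta\|)$ is bounded away from zero on $\Pi_\xi\setminus\Sigma$. By construction, there are convex weights with barycenters tending to $\zeta^*$ and $\sum\lambda_\zeta\psi(\zeta)\to0$. It follows that $\zeta^*\in\mathrm{co}\,\Sigma$.

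By general position, $\Sigma$ has $k+1$ points in the first case and $k$ in the second. They are affinely independent, and $\zeta^*$ lies in the relative interior of their hull. Its barycentric coordinates are therefore the unique solution of (11).

*Step 3: convergence.* By Lemma 3.4 and Assumption 6, the rescaled donors converge to $\Pi_\xi$. Couple them on $B(0,T)$. With probability tending to one as $T\to\infty$, we have $\psi>1$ on $\overline{\mathcal C}_\xi\setminus B(0,T)$. Work on these events.

If $h>h_0$, let $\psi_N$ be the squared original distance to $\xi$, minus its affine interpolant on $\Sigma$. In the coordinates (10) that squared distance tends to $s^2$, so $\psi_N\to\psi$ locally uniformly. If $h<h_0$, let $\psi_N=\psi$.

For large $N$, $\psi_N$ is positive at the donors in the window that are not in $\Sigma$. By Lemma 3.4, it is also positive on $\mathbb X_\varepsilon\cap\partial B(0,T)$. Since it is convex and vanishes on $\Sigma$, it is positive on all of $\mathbb X_\varepsilon$ outside the window.

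If $h>h_0$, then $x_N$ eventually lies in $\mathrm{co}\,\Sigma$. Among weights with barycenter $x_N$, the objective $S$ differs from $\sum\lambda_\zeta\psi_N(\zeta)$ by a constant. So BLOP uses exactly $\Sigma$.

If $h<h_0$, then $\mathrm{co}\,\Sigma$ is a facet of the hull of the donors, and $x_N$ lies beyond it. In the original scale, $x_N$ is within $O(\varepsilon^2)$ of the facet's hyperplane. Orthogonal projection onto that hyperplane therefore changes the rescaled coordinates $(s,y)$ by $o(1)$. The foot tends to $\zeta^*$, so it eventually lies in the facet and is the projection onto the hull.

In both cases the weights converge to those of (11), which gives (12).

Finally, since $k\ge3$, almost every two points of $\mathcal R$ determine distinct lines $\xi+\mathbb Re$. Their windows overlap in volume $o(1/N)$, so the limits are independent. □

### 3.4 A packing inequality

The next result is deterministic. It is a second-order analogue of the classical bound on nearest-neighbor distances obtained from disjoint balls.

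**Proposition 3.3.** *Let $k\ge2$ and $x_1,\dots,x_n\in\mathbb X$, with repetitions allowed. Let $D_i$ be the value of (1) at $x_i$ when the donors are the other points. Then*
$$\sum_iD_i^{k/2}\le(2\Lambda+4\delta)^k.\tag{13}$$
*If $k\ge3$, $Q\subset\mathbb X$ is compact and $\eta>0$, then*
$$\sum_{i:x_i\in Q}D_i\le Cn^{1-2/k}|Q+B(0,\eta)|^{2/k}+C_\eta\,n^{1-2/(k-1)}.\tag{14}$$

*Proof.* Assume $n\ge2$, and write $2\Lambda F(\lambda)=\max_{\|g\|\le\Lambda}2\langle g,x_i-\sum\lambda_jx_j\rangle$. The minimax theorem gives $g_i$ with $\|g_i\|\le\Lambda$ and
$$\|x_j-x_i-g_i\|\ge r_i:=(D_i+\|g_i\|^2)^{1/2}\qquad(j\ne i).$$
In particular $r_i\le\Lambda+\delta$. Consider the ellipsoid
$$\mathcal E_i=\{z:\|z-x_i\|+\|z-x_i-g_i\|<r_i\}\subset B(x_i,r_i).$$
For $z\in\mathcal E_i$ and $j\ne i$, we have $\|z-x_j\|\ge r_i-\|z-x_i-g_i\|>\|z-x_i\|$. So the ellipsoids are disjoint. They lie in $B(x_1,\Lambda+2\delta)$, and $|\mathcal E_i|=2^{-k}\omega_kr_iD_i^{(k-1)/2}$. Hence
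$$\sum_ir_iD_i^{(k-1)/2}\le(2\Lambda+4\delta)^k .$$
Since $r_i\ge D_i^{1/2}$, this proves (13).

The points of $Q$ with $r_i\le\eta$ satisfy $\sum D_i^{k/2}\le C|Q+B(0,\eta)|$. Those with $r_i>\eta$ satisfy $\sum D_i^{(k-1)/2}\le C/\eta$. Hölder's inequality gives (14). □

## 4 Asymptotic properties of the estimators

### 4.1 The limit of the conditional bias

We use the second-moment method for local statistics, as in Penrose & Yukich (2003). Let $G_N$ be uniformly bounded random functions on a finite measure space. Suppose that, at almost every two points, their values converge jointly in law to independent limits $G(x),G(x')$. By dominated convergence of means and covariances, $\int G_N\to\int\mathbb EG$ in $L^2$. We call this the *two-point argument*.

**Lemma 4.1.** *Let Assumptions 3–5 hold and $\int\mathbb E|\beta|\,dP_{1-w}=O(\varepsilon^2)$. Then $\mathbb E|B_w|=O(\varepsilon^2)$. If also $k\ge3$ and $\varepsilon^{-2}\int\beta\,dP_{1-w}$ converges in $L^1$ to a constant, then $\varepsilon^{-2}B_w$ has the same $L^1$ limit.*

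*Proof.* Condition on all treatments and on the donors' covariates. Then $B_w$ has mean $\chi_N\int\beta\,dP_{1-w}$, where $\chi_N$ is the number of targets divided by its expectation. The factor $\chi_N$ is bounded and tends to one in probability. Since $\beta$ is bounded, the conditional variance is at most $CN^{-1}\int|\beta|\,dP_{1-w}$. Its expectation is $O(\varepsilon^{k+2})$, which is $o(\varepsilon^4)$ for $k\ge3$. □

With $\beta_\xi$ built from $\mu_w$ and $f_w$ as in (12), define
$$I_w=\gamma_k\int_{\{f_w>0\}}\frac{f_{1-w}}{f_w^{2/k}}\operatorname{tr}\nabla^2\mu_w\,dx,\qquad J_w=\int_{\mathcal R}f_{1-w}(\xi)\int_0^\infty\mathbb E\beta_\xi(h)\,dh\,d\mathcal H(\xi).$$

**Theorem 4.1.** *Under Assumptions 1–5 and $k\ge2$, $\mathbb E|B^b|=O(N^{-2/k})$. If also $k\ge3$ and Assumption 6 holds, then $I_w$ and $J_w$ converge absolutely and*
$$\mathbb E\,\big|N^{2/k}B^b-\mathfrak b\big|\to0,\qquad\mathfrak b=(I_1-I_0)+(J_1-J_0).$$

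*Proof.* The bound follows from (6), Theorem 3.1 and Lemma 4.1. For the limit, it suffices to show that $\varepsilon^{-2}\int\beta q\,dx\to I_w+J_w$ in $L^1$. Fix $T$ and split $\mathbb X$ at depth $T\varepsilon^2$.

On $\{t\le T\varepsilon^2\}$, substitute $t=\varepsilon^2h/a(\xi)$. By (3), $\varepsilon^{-2}dx=(1-t)^{k-1}dh\,d\mathcal H$. Proposition 3.2 and the two-point argument give
$$\varepsilon^{-2}\int_{t\le T\varepsilon^2}\beta q\,dx\to\int_{\mathcal R}q(\xi)\int_0^{Ta(\xi)}\mathbb E\beta_\xi(h)\,dh\,d\mathcal H\quad\text{in }L^2 .$$
The same holds with $|\beta|$ and $|\beta_\xi|$. Theorem 3.1 then shows that $J_w$ converges absolutely.

On $\{t>T\varepsilon^2\}$, replace $\varepsilon^{-2}\beta$ by its truncation $[\varepsilon^{-2}\beta]_T$ to the interval $[-L_2T^2,L_2T^2]$. By (6), the error is at most
$$C\varepsilon^{-2}\big(d+R^2\mathbf 1\{R>T\varepsilon\}\big).$$
By Theorem 3.1, its expected integral over this region vanishes as $N\to\infty$ and then $T\to\infty$. By Lemma 3.3 and the two-point argument, the truncated integral converges in $L^2$ to $\int\mathbb E[\beta^\circ]_T\,q\,dx$.

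As $T\to\infty$, the two limits tend to $J_w$ and $I_w$. □

**Remark 4.1.** The weights in (12) satisfy $\sum\lambda_\zeta s_\zeta=0$, and every $s_\zeta$ is nonzero. By Jensen's inequality, $J_w>0$ if $\mathcal H(\mathcal R)>0$ and $\mu_w$ is strictly convex along the segments through $\mathcal R$. Thus the boundary term vanishes for all regression functions exactly when $\mathcal H(\mathcal R)=0$.

For example, take a circular cylinder with axis $x_k$, and let $\mu_1=x_k^2-x_1^2$ and $\mu_0=0$. Then $I_1=I_0=0$ but $\mathfrak b>0$. On any support, $\mu_1=\|x\|^2$ and $\mu_0=0$ give $\mathfrak b>0$.

For the effect on the treated, the proof of Theorem 4.1 gives $N^{2/k}B^b_{tre}\to-(I_0+J_0)/\mathbb P(W=1)$ in probability.

Both terms have the same order, so Quenouille's (1956) device removes them together. For even $N$, let $\widehat\tau^{(1)}$ and $\widehat\tau^{(2)}$ be the BLOP estimates from the two halves of the sample. Put $\theta=2^{2/k}$ and
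$$\widehat\tau^{\rm jk}=\frac{\theta\,\widehat\tau^b-\frac12(\widehat\tau^{(1)}+\widehat\tau^{(2)})}{\theta-1}.$$
This estimator has signed weights. It requires no knowledge of the support.

**Corollary 4.1.** *Under Assumptions 1–6 and $k\ge3$, the conditional bias of $\widehat\tau^{\rm jk}$ satisfies $\mathbb E|B^{\rm jk}|=o(N^{-2/k})$.*

*Proof.* By Theorem 4.1, $N^{2/k}$ times each half-sample bias tends to $\theta\mathfrak b$ in $L^1$. □

We now drop Assumptions 1 and 6. The covariate law may have atoms, a singular part and any support within $\mathbb X$.

**Theorem 4.2.** *Let Assumptions 2–5 hold and $\Lambda>0$. For $k\ge2$ and every $N$,*
$$\big(\mathbb E|B^\Lambda|^{k/2}\big)^{2/k}\le2\max\{L_1/\Lambda,\,L_2\}\,(\Lambda+2\delta)^2\Big(\frac2{c_0N}\Big)^{2/k}.$$
*For $k\ge3$, $N^{2/k}B^\Lambda\to I_1-I_0$ in $L^1$.*

*Proof.* Let $D_i^w$ be the value of (1) at $X_i$ when the donors are the units $j\ne i$ of group $w$. Given $X_i$, it is independent of $W_i$. By overlap, for any $G\ge0$,
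$$\mathbb E\sum_{i:W_i\ne w}G(X_i,D_i^w)\le c_0^{-1}\,\mathbb E\sum_{i:W_i=w}G(X_i,D_i^w).\tag{15}$$
Together with (13), this gives $\mathbb E\sum_i(D_i^{1-W_i})^{k/2}\le2c_0^{-1}(2\Lambda+4\delta)^k$. By (2), $|\beta|\le\frac12\max\{L_1/\Lambda,L_2\}D$. Jensen's inequality proves the bound.

Let $k\ge3$. Applying (15) to $N+1$ units shows that $\varepsilon^{-2}\beta$ is bounded in $L^{k/2}(\mathbb P\otimes P_{1-w})$. It is therefore uniformly integrable.

For the absolutely continuous part, truncation, Lemma 3.3 and the two-point argument give $\varepsilon^{-2}\int\beta q\,dx\to I_w$ in $L^1$. The limit is finite because $q\le p/c_0$ and $\int_{\mathbb X}p^{1-2/k}<\infty$.

For a compact Lebesgue-null set $Q$, (14) and (15) give
$$\limsup_N\ \varepsilon^{-2}\int_Q\mathbb E|\beta|\,dP_{1-w}\le C|Q+B(0,\eta)|^{2/k},$$
which tends to zero with $\eta$. By inner regularity and uniform integrability, the singular part of $P_{1-w}$ contributes nothing. Lemma 4.1 completes the proof. □

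**Remark 4.2.** BLOP itself has no such uniform bound. Let $k=3$, and let $X$ be uniform on $V_N\times\{-1,0,1\}$, where $V_N$ consists of $N$ equally spaced points on the unit circle. Take propensity $1/2$, $\mu_1=x_3^2$ and $\mu_0=0$.

With probability bounded away from zero, a unit is a control at height zero, with treated units at both ends of its vertical segment and none at its own location. Its bias is then one. Every other control has bias at least $-2d(X_i)$, by convexity, and $\mathbb E\,d(X_i)\to0$. Hence $\liminf\mathbb EB^b>0$ along this sequence of laws.

### 4.2 Variance, consistency and limit laws

**Assumption 7.** *Each $\sigma_w^2$ is bounded away from zero, and $\mathbb E(Y(w)^4\mid X)$ is bounded.*

Put
$$V^{\rm CV}=\frac1N\sum_i(1+K(i))^2\sigma^2_{W_i}(X_i),\qquad V^{\rm CM}=\operatorname{Var}(\mu_1(X)-\mu_0(X)).$$

**Theorem 4.3.** *Let Assumptions 1–7 hold.*

*(a) For $k\in\{3,4\}$, $V^{\rm CV}+V^{\rm CM}$ converges in probability to a constant $V\in(0,\infty)$. Moreover, $\sqrt N(\widehat\tau^b-\tau)$ converges in law to $\mathcal N(0,V)$ if $k=3$, and to $\mathcal N(\mathfrak b,V)$ if $k=4$.*

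*(b) For $k\in\{3,4\}$, $\sqrt N(\widehat\tau^{\rm jk}-\tau)$ converges in law to $\mathcal N(0,V^{\rm jk})$ for some $V^{\rm jk}\in(0,\infty)$.*

*(c) For $k\ge5$, $N^{2/k}(\widehat\tau^b-\tau)\to\mathfrak b$ in probability.*

*Proof.* Given the covariates and treatments, $E^b$ has mean zero and variance $V^{\rm CV}/N$. By Proposition 3.1, this variance is $O_p(N^{-1})+o_p(N^{-4/k})$. Since $A^b=O_p(N^{-1/2})$, Theorem 4.1 gives (c).

Let $k\in\{3,4\}$, and define $V_T$ as $V^{\rm CV}$ with $K_T$ in place of $K$. Around almost any two fixed units, the rescaled samples, marked by treatment, converge to independent Poisson processes. In each limit, finitely many targets lie within distance $T$ of the fixed unit. As in Lemma 3.3, each one's weights are determined by a bounded Delaunay circumball. So the two values of $K_T$ converge jointly to independent limits.

Each $K_T(i)$ is dominated by a binomial count with bounded mean, so all its moments are bounded. The two-point argument therefore shows that $V_T$ converges in $L^2$ to a constant. Also
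$$\big(\sqrt{V^{\rm CV}}-\sqrt{V_T}\big)^2\le\frac CN\sum_i(K(i)-K_T(i))^2 .$$
By Proposition 3.1, the right side vanishes in probability as $N\to\infty$ and then $T\to\infty$. Hence $V^{\rm CV}$ converges to a constant, which is positive by Assumption 7.

Proposition 3.1 also gives $\max_iK(i)=o_p(\sqrt N)$, so $N^{-2}\sum_i(1+K(i))^4\to0$ in probability. By Lyapunov's theorem, the conditional law of $\sqrt NE^b$ tends to a fixed centered normal law. The term $\sqrt NA^b$ is a function of the covariates and tends in law to $\mathcal N(0,V^{\rm CM})$. The two are thus asymptotically independent, and Theorem 4.1 gives (a).

For (b), $A^b$ is unchanged and $K$ becomes $K^{\rm jk}=(\theta K-K^{\rm half})/(\theta-1)$, where $K^{\rm half}$ is computed within each half. The same argument applies, with the half as an additional mark. The limiting variance is positive because $\sum_iK^{\rm jk}(i)=N$. By Corollary 4.1, the bias is $o_p(N^{-1/2})$. □
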